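# Deterministic and Randomized Query Complexity of the Sequential Truncated QP Method

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In large constrained problems the Jacobian is often available only through its products with vectors, so the subproblems of the sequential quadratic programming (SQP) method must be solved iteratively. Yabe, Yamaki and Takahashi [17] gave a rule for stopping the inner iteration. It allows a stationarity residual of order $\|d\|$, and complementarity and equality residuals of order $\|d\|^2$, where $d$ is the search direction. They proved that the resulting sequential truncated QP (STQP) method, with the maximum-type merit function of Han [3], converges globally.

Their argument shows that $O(\varepsilon^{-2})$ subproblems suffice to reach $\|d\|\le\varepsilon$, but it does not count the inner work. Consecutive subproblems are nearly alike, and for linear constraints they have the same Jacobian. It is therefore natural to ask how many products the whole run needs, and whether the work spent on one subproblem can be reused in the others.

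For this accuracy, the best bounds we know of without a polynomial factor in the number of constraints are of order $\varepsilon^{-3}$, up to logarithms. They are due to Drusvyatskiy and Paquette [2] for composite functions and to Thekumparampil et al. [13] for minimax problems. That order is optimal for nonconvex-concave problems with a Euclidean bound on the dual variable [10], [15]. Han's merit function, however, corresponds to a bound on the 1 norm of the multipliers. For a single bilinear game in this geometry, Karmarkar, O'Carroll and Sidford [4] and Kornowski and Shamir [5] showed that the deterministic complexity is $\varepsilon^{-2/3}$, up to logarithms. Randomized lower bounds for such games are given in [16]. These results do not determine the cost of a sequence of related subproblems.

In this paper we assume bounded second derivatives and constraint gradients, a merit function bounded below, uniformly bounded and positive definite QP matrices, and a uniform bound on the 1 norm of the QP multipliers. We prove the following, up to logarithms of $1/\varepsilon$ and of the number of constraints.

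1. With a conjugate gradient like inner iteration, the STQP method needs $O(\varepsilon^{-8/3})$ evaluations and products.
2. Every deterministic method, of SQP type or not, needs $\Omega(\varepsilon^{-8/3})$ of them on some linearly constrained problem of size polynomial in $1/\varepsilon$. Thus no deterministic reuse of work improves the exponent, even when the Jacobian is constant.
3. With a random preconditioner shared among the subproblems, the expected number falls to $O(\varepsilon^{-5/2})$, and to $O(\varepsilon^{-2})$ for linear constraints.

The problem under study is

(NLP)
$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0,$$
with $f:R^n\to R$, $g:R^n\to R^m$ and $h:R^n\to R^l$. We write $\|\cdot\|$ for the 2 norm and $\nabla g,\nabla h$ for Jacobian matrices. For $0<\varepsilon\le1$ we put
$$c=(0,g,h,-h):R^n\to R^q,\qquad q=1+m+2l,\qquad p(x)=\max_i c_i(x),\qquad \ell=1+\log(q/\varepsilon).$$
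In accordance with the tolerances of [17], we call $x$ an *$\varepsilon$-solution* if, for some $\lambda\ge0$ and $\mu$,
$$\|\nabla f(x)+\nabla g(x)^T\lambda+\nabla h(x)^T\mu\|\le\varepsilon,\qquad p(x)\le\varepsilon^2,\qquad|\lambda^Tg(x)|\le\varepsilon^2. \tag{1}$$
Another common definition allows all three residuals to be of order $\varepsilon$, as in [6]. Our lower bound is not claimed for that definition.

A *query* at $(x,v,y)$ returns $f(x)$, $\nabla f(x)$, $c(x)$, $\nabla c(x)v$ and $\nabla c(x)^Ty$. We count queries only. Computation with stored data, including the minimization of explicitly known convex functions, is exact and free, so our bounds are not running times.

For probability vectors, let $KL(\pi,\pi')=\sum_i\pi_i\log(\pi_i/\pi_i')$. This function is jointly convex, and it is at least $\|\sqrt\pi-\sqrt{\pi'}\|^2$ and at least $\frac12\|\pi-\pi'\|_1^2$.

## 2 Sequential Truncated QP Method with a Smoothed Subproblem

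The merit function is $\theta_r=f+rp$. At a point $x$, with a symmetric positive definite matrix $B$, the method of [17] accepts any triple $(d,\lambda,\mu)$ satisfying the relaxed Karush-Kuhn-Tucker (K-K-T) condition
$$\begin{gathered}
\|Bd+\nabla f+\nabla g^T\lambda+\nabla h^T\mu\|\le\varepsilon_1\|d\|,\\
|\lambda^T(g+\nabla g\,d)|\le\varepsilon_2\|d\|^2,\qquad|\mu^T(h+\nabla h\,d)|\le\varepsilon_3\|d\|^2,\\
\|h+\nabla h\,d\|_\infty\le\varepsilon_4\|d\|^2,\qquad g+\nabla g\,d\le0,\qquad\lambda\ge0,
\end{gathered}\tag{2}$$
where all functions are evaluated at $x$.

To find such a triple, we tighten the inequalities by $\sigma>0$, penalize the constraints, and apply entropy smoothing [9]. Let $\iota\in R^q$ have entries 1 in the positions of $g$ and 0 elsewhere. Put
$$a=B^{-1/2}\nabla f,\qquad A=r\nabla c\,B^{-1/2},\qquad b=r(c+\sigma\iota).$$

(Smoothed subproblem)
$$\text{minimize}\quad\Phi_\eta(w)=\tfrac12\|w\|^2+a^Tw+\eta\log\sum_{i=1}^q\exp\frac{(b+Aw)_i}{\eta}.$$

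Let $\pi(w)$ be the probability vector proportional to $\exp((b+Aw)_i/\eta)$. Then
$$\nabla\Phi_\eta(w)=w+a+A^T\pi(w).$$
The last term of $\Phi_\eta$ is the maximum of $\pi^T(b+Aw)-\eta\sum\pi_i\log\pi_i$ over probability vectors, attained at $\pi(w)$. We use this maximum to define $\Phi_0$ as well. It follows that
$$\Phi_{\eta'}\le\Phi_\eta\le\Phi_{\eta'}+(\eta-\eta')\log q\qquad(0\le\eta'\le\eta). \tag{3}$$
A product with $A$ or $A^T$ costs one query.

(STQP method)

Step 0. Take $x^1$, $B_1$, $r>0$, $0<\nu<1/2$ and $0<\tau<1$. With the constants $C_1,C_2$ of Lemma 2, put $\delta=C_1\varepsilon$, $\sigma=C_2\delta^2$, $\eta=r\sigma/(2\ell)$ and $k=1$.

Step 1. For $x=x^k$ and $B=B_k$, find $w$ with
$$\|\nabla\Phi_\eta(w)\|^2\le\eta. \tag{4}$$
Split $r\pi(w)=(\lambda_0,\lambda,\mu^+,\mu^-)$ according to the blocks of $c$. Put $d^k=B_k^{-1/2}w$ and $\mu=\mu^+-\mu^-$.

Step 2. If $\|d^k\|<\delta$, return $x^k+d^k$.

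Step 3. Let $\alpha_k$ be the first $\alpha$ among $1,\tau,\tau^2,\dots$ with
$$\theta_r(x^k+\alpha d^k)\le\theta_r(x^k)-\nu\alpha(d^k)^TB_kd^k.$$

Step 4. Put $x^{k+1}=x^k+\alpha_kd^k$, choose $B_{k+1}$, increase $k$ and return to Step 1.

Sections 3 and 5 give two ways of carrying out Step 1.

## 3 Deterministic Complexity

Let $X=\{x\mid\theta_r(x)\le\theta_r(x^1)\}$. We work under the following assumptions.

(A1) The functions $f,g_i,h_j$ are $C^2$, with Hessians of norm at most $L$ on $R^n$. The gradients of $g_i$ and $h_j$ have norm at most $G$ on $X$.

(A2) $\theta_r(x^1)-\inf\theta_r\le\Delta$.

(A3) The eigenvalues of $B_k$ lie in $[M_1,M_2]$, where $M_1>0$. Each $B_k$ is chosen by a deterministic rule using a bounded number of queries.

(A4) For every $x\in X$, every symmetric $B$ with eigenvalues in $[M_1,M_2]$ and every $\sigma\in[0,\sigma_0]$, the problem
$$\text{minimize } Q(d)=\tfrac12d^TBd+\nabla f^Td\quad\text{subject to}\quad g_i+\nabla g_i^Td\le-\sigma\ \ (1\le i\le m),\quad h+\nabla h\,d=0$$
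has a solution with multipliers satisfying $\|\lambda\|_1+\|\mu\|_1\le r/2$.

(A5) The $\varepsilon_i$ are positive and $\varepsilon_1+\varepsilon_2+\varepsilon_3+r\varepsilon_4<M_1(\frac12-\nu)$.

Assumption (A4), in which $\sigma_0>0$, is a uniform version, with a margin, of the solvability and multiplier assumptions of [17]. Constants in $O(\cdot)$ depend on $\tau$ and on the parameters in (A1)–(A5), but not on $n,m,l$ or $\varepsilon$.

For $x\in X$, the rows of $A$ have norm at most $R=rG/\sqrt{M_1}$. Hence
$$I\preceq\nabla^2\Phi_\eta\preceq(1+R^2/\eta)I. \tag{5}$$
We begin by estimating the residuals left by Step 1.

**Lemma 1** *If $x\in X$ and $\sigma\le\sigma_0$, the triple of Step 1 satisfies $\lambda\ge0$, $\|\lambda\|_1+\|\mu\|_1\le r$, $g+\nabla g\,d\le0$ and*
$$\begin{gathered}
\|Bd+\nabla f+\nabla g^T\lambda+\nabla h^T\mu\|^2\le M_2r\sigma,\qquad\|h+\nabla h\,d\|_\infty\le\sigma,\\
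|\lambda^T(g+\nabla g\,d)|\le2r\sigma,\qquad|\mu^T(h+\nabla h\,d)|\le r\sigma.
\end{gathered}$$

Proof. The bounds on the multipliers hold because $\pi(w)$ is a probability vector. The stationarity residual equals $B^{1/2}\nabla\Phi_\eta(w)$, so (4) bounds it.

Let $P(d)=\max_i(c+\sigma\iota+\nabla c\,d)_i$, and let $d^*$ solve the problem in (A4). By (4) and (5), $\Phi_\eta(w)-\min\Phi_\eta\le\eta/2$. Since $P(d^*)=0$, (3) gives
$$Q(d)+rP(d)=\Phi_0(w)\le Q(d^*)+\eta\ell=Q(d^*)+r\sigma/2.$$
The point $d^*$ minimizes the Lagrangian of its problem, so $Q(d^*)\le Q(d)+\frac r2P(d)$. Therefore $P(d)\le\sigma$. This gives $g+\nabla g\,d\le0$ and both estimates involving $h+\nabla h\,d$.

Finally, $\pi(w)^T(b+Aw)\ge\max_i(b+Aw)_i-\eta\log q\ge-r\sigma/2$. Thus
$$-r\sigma/2\le\lambda^T(g+\nabla g\,d)+\sigma\|\lambda\|_1+\mu^T(h+\nabla h\,d)\le\lambda^T(g+\nabla g\,d)+r\sigma.$$
Together with $\lambda^T(g+\nabla g\,d)\le0$, this proves the remaining estimate. ∎

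The next lemma is a quantitative form of the convergence argument in [17].

**Lemma 2** *There are constants $C_1,C_2>0$ such that $\eta\le\varepsilon^2$ and the following holds, however (4) is achieved. Every triple that reaches Step 3 satisfies (2). The method returns an $\varepsilon$-solution after $O(\varepsilon^{-2})$ iterations, each using $O(1)$ queries outside Step 1. Moreover,*
$$\sum_k\|x^{k+1}-x^k\|=O(\varepsilon^{-1}). \tag{6}$$

Proof. Take $C_1\le1$ and
$$C_2=\min\{\varepsilon_1^2/(M_2r),\ \varepsilon_2/(2r),\ \varepsilon_3/r,\ \varepsilon_4,\ \sigma_0\}.$$
Let $x=x^k\in X$ and $d=d^k$.

Suppose first that $\|d\|<\delta$. By Lemma 1 and (A1), the three residuals in (1) at $x+d$ are at most
$$(\varepsilon_1+M_2+(1+r)L)\delta,\qquad\sigma+L\delta^2/2,\qquad2r\sigma+rL\delta^2/2.$$
Choose $C_1$ so that these are at most $\varepsilon,\varepsilon^2,\varepsilon^2$. Then also $\eta\le\varepsilon^2$.

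Suppose now that $\|d\|\ge\delta$. Lemma 1 gives (2). Multiplying the stationarity residual by $d$ and using $\lambda^Tg+\mu^Th\le rp(x)$, we obtain
$$\nabla f^Td\le-d^TBd+rp(x)+(\varepsilon_1+\varepsilon_2+\varepsilon_3)\|d\|^2.$$
For $0<\alpha\le1$, Taylor's theorem and (2) give
$$p(x+\alpha d)\le(1-\alpha)p(x)+\alpha\varepsilon_4\|d\|^2+L\alpha^2\|d\|^2/2.$$
Hence, by (A5),
$$\theta_r(x+\alpha d)-\theta_r(x)\le-(\tfrac12+\nu)\alpha\,d^TBd+\tfrac12(1+r)L\alpha^2\|d\|^2.$$
It follows that $\alpha_k\ge\min\{1,\tau M_1/((1+r)L)\}$, so Step 3 uses $O(1)$ queries, and $x^{k+1}\in X$.

Summing the decreases in $\theta_r$ gives $\sum\alpha_k\|d^k\|^2\le\Delta/(\nu M_1)$. Every term has $\|d^k\|\ge\delta$, which yields the iteration count and (6). ∎

For Step 1 we minimize over the span of the previous gradients, as in the conjugate gradient method and in sequential subspace optimization [8].

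(Subspace iteration) Start from a subspace $V_0$ containing $a$, on which $A$ is known. For $t=0,1,\dots$, put
$$w_t=\arg\min_{V_t}\Phi_\eta,\qquad\gamma_t=\nabla\Phi_\eta(w_t),\qquad V_{t+1}=V_t+\operatorname{span}\{\gamma_t\}.$$

One step takes two queries, for $A^T\pi(w_t)$ and $A\gamma_t$. As in [4], the gain over accelerated gradient methods comes from weighting the rows of $A$ by multipliers whose movement is controlled. Here that control follows from exact subspace minimization and the dyadic argument of Rademacher and Menshov.

**Lemma 3** *Let $\eta>0$, $e_t=\Phi_\eta(w_t)-\min\Phi_\eta$ and $N=2^J$. Then*
$$e_N\le\frac{\sqrt8\,R}{\sqrt\eta\,N^{3/2}}\left(1+(J+1)\sqrt{e_0/\eta}\right)e_0. \tag{7}$$

Proof. We may assume $e_N>0$. Since $\gamma_t\perp V_t$, the vectors $v_t=\gamma_t/\|\gamma_t\|$, $0\le t\le N$, are orthonormal. Put $\pi_t=\pi(w_t)$ and $y_t=\sqrt{\pi_t}$, componentwise. For $s\le t$ we have $\gamma_t^T(w_s-w_t)=0$, so
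$$e_s-e_t=\tfrac12\|w_s-w_t\|^2+\eta KL(\pi_t,\pi_s)\ge\eta\|y_s-y_t\|^2. \tag{8}$$

Define $Y\in R^q$ by $Y_i=\max_{0\le t\le N}y_{t,i}$. For $0\le j\le J$, divide $[0,N]$ into intervals of length $2^j$. Let $Z_{j,i}$ be the 2 norm of the increments of $y_{t,i}$ across these intervals. Summing (8) over the intervals gives $\|Z_j\|^2\le e_0/\eta$. Every $[0,t]$ is a union of such intervals, with at most one of each length. Hence $Y\le y_0+\sum_jZ_j$ componentwise, and
$$\|Y\|\le1+(J+1)\sqrt{e_0/\eta}. \tag{9}$$

For $t\ge1$, the space $V_t$ contains $w_t$, $a$ and $A^T\pi_{t-1}=\gamma_{t-1}-w_{t-1}-a$. Therefore
$$\|\gamma_t\|=(Av_t)^T(\pi_t-\pi_{t-1})\le2\sum_iY_i\,|(Av_t)_i|\,|y_{t,i}-y_{t-1,i}|.$$
Bessel's inequality gives $\sum_t(Av_t)_i^2\le R^2$ for each $i$. By the Cauchy-Schwarz inequality in $(t,i)$ and (8),
$$\sum_{t=1}^N\|\gamma_t\|\le2R\|Y\|\sqrt{e_0/\eta}. \tag{10}$$

Let $w^*$ minimize $\Phi_\eta$. Convexity gives $e_N\le e_t\le\gamma_t^T(w_t-w^*)=\gamma_t^T(w_0-w^*)$. Bessel's inequality and (5) then give
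$$e_N^2\sum_{t=1}^N\|\gamma_t\|^{-2}\le\|w_0-w^*\|^2\le2e_0. \tag{11}$$
By Hölder's inequality, $N^3\le(\sum\|\gamma_t\|)^2\sum\|\gamma_t\|^{-2}$. Inserting (9)–(11) proves (7). ∎

Reducing the smoothing parameter gradually, we arrive at the first bound.

**Theorem 1** *Under (A1)–(A5), Step 1 can be carried out deterministically with $O(\varepsilon^{-2/3}\ell^{7/3})$ queries. The STQP method then returns an $\varepsilon$-solution after $O(\varepsilon^{-8/3}\ell^{7/3})$ queries.*

Proof. Let $\eta_j=2^j\eta$, and let $j_0\ge0$ be the first index with $\eta_{j_0}\ge R^2$. Start from $\operatorname{span}\{a\}$. For $j=j_0,j_0-1,\dots,0$, apply the subspace iteration to $\Phi_{\eta_j}$ until $\|\gamma_t\|^2\le\eta_j$, and pass the subspace on to the next phase.

In the first phase, $\gamma_0$ is the projection of $A^T\pi_0$ onto $V_0^\perp$. Thus $\|\gamma_0\|\le R$ and the phase ends at once.

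Let $j<j_0$. The preceding phase ended with a gap of at most $\eta_{j+1}/2=\eta_j$. By (3), phase $j$ starts with $e_0\le\ell\eta_j$. By Lemma 3, the gap is halved in every $N=2^J$ steps provided that
$$N^{3/2}\ge12R(J+1)\sqrt{\ell/\eta_j}.$$
Since $\log(R^2/\eta_j)=O(\ell)$, we can take $N=O(\ell\eta_j^{-1/3})$. By (5), $\|\gamma_t\|^2\le2(1+R^2/\eta_j)e_t$, so $O(\ell)$ halvings end the phase.

Summing over $j$ gives $O(\ell^2\eta^{-1/3})$ queries. Since $\eta$ is a constant multiple of $\varepsilon^2/\ell$, the first claim follows. Lemma 2 gives the second. ∎

## 4 Lower Bound for Deterministic Methods

Theorem 1 solves every subproblem afresh. We now show that a deterministic method cannot do essentially better.

We use the chain technique of Carmon et al. [1], with difference constraints between the stages as in [7], [12]. We hide directions on both sides of the matrix, as in [5]. The new difficulty is that all stages share one bound on the 1 norm of the multipliers. A method might therefore obtain an almost stationary point by violating the constraints of many stages equally. We prevent this by drawing each completed stage toward a feasible point. Auxiliary letters in this section and the next are local to the section.

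Let $k,T\ge1$ be integers and $N=T(k+3)$. Write $z\in R^N$ as
$$z=(s_1,u_1,\dots,s_T,u_T),\qquad s_t\in R,\quad u_t=(u_{t,0},\dots,u_{t,k+1}),$$
and put $b_t=u_{t,k+1}$. In $R^{k+2}$ let
$$e=(1,k^{-1/2},\dots,k^{-1/2},1),\qquad e'=(3,0,\dots,0)-e.$$
Then $\|e\|^2=3$, $\|e'\|^2=6$ and $e^Te'=0$.

Define a lower bidiagonal $N\times N$ matrix $D$ as follows. The entry of $Dz$ in the position of $u_{t,i}$, $1\le i\le k+1$, is
$$24k\,(u_{t,i-1}/e_{i-1}-u_{t,i}/e_i),$$
and all other entries are zero. The rows of $D$ have norm at most $34k^{3/2}$. With $P=\|Dz\|_\infty$, telescoping gives $|u_{t,i}/e_i-b_t|\le P/12$. Consequently
$$\|u_t-b_te\|\le P/8,\qquad|u_t^Te'|\le P/4. \tag{12}$$

Fix a nondecreasing $C^\infty$ function $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put
$$K=10+30\|\chi'\|_\infty,\qquad\beta(s)=2+\arctan s,\qquad\omega(s)=\int_0^{-s}\chi+\int_0^{s-3}\chi.$$
With the conventions $s_{T+1}=0$ and $\zeta_0=1$, define
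$$\rho_t=\chi(s_t-1),\qquad\zeta_t=\rho_t\chi(2b_t),\qquad\bar u_t=\rho_t\bigl(e+(1-\rho_{t+1})e'\bigr),$$
$$F(z)=\sum_{t=1}^T\left\{\sqrt{1+\|u_t-\bar u_t\|^2}+K\omega(s_t)-K\beta(s_t)\bigl(\chi(s_{t+1})+\zeta_{t-1}\bigr)\right\}.$$

**Lemma 4** *The function $F$ is coercive, $F(0)-\inf F\le8KT$, and $\|\nabla^2F\|\le L_0$ for a constant $L_0\ge1$ independent of $k$ and $T$. If $z$ is supported on the first $i-1$ coordinates, then $\nabla F(z)$ is supported on the first $i$.*

Proof. The vectors $\bar u_t$ are bounded, $\omega$ is nonnegative and coercive, and $0<\beta<4$. Hence $F$ is coercive and $F\ge T-8KT$, while $F(0)\le T$. Each summand has a Hessian bounded independently of $k$, and each variable occurs in at most three summands. This gives $L_0$.

For the last claim, suppose that a coordinate, its predecessor and all later coordinates vanish. We show that the corresponding partial derivative is zero.

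- If the coordinate is $s_t$ with $t\ge2$, then $\zeta_{t-1}=\chi(s_{t+1})=0$. Every other contribution contains $\chi'(-1)$, $\chi'(0)$ or $\omega'(0)$, which are zero.
- If it is $u_{t,0}$, then $u_t=\bar u_t=0$.
- If it is a later coordinate of $u_t$, then $\bar u_t=(3\rho_t,0,\dots,0)$. So that coordinate of $u_t-\bar u_t$ is zero, and also $\chi'(2b_t)=0$. ∎

The next lemma excludes approximate stationarity before the last stage is reached, whatever the multipliers are.

**Lemma 5** *If $s_T=0$, no $y\in R^N$ satisfies both*
$$\|\nabla F(z)+D^Ty\|\le\tfrac1{40},\qquad y^TDz\ge\tfrac12\|Dz\|_\infty-\tfrac1{40}. \tag{13}$$

Proof. Suppose that (13) holds. Since $Dz$ does not depend on $s_t$, we have $|\partial F/\partial s_t|\le1$. The square roots contribute at most $6\|\chi'\|_\infty$ in absolute value to this derivative. If $s_t<2$, all other contributions are nonpositive, so
$$K\chi(-s_t)+K\beta'(s_t)\bigl(\chi(s_{t+1})+\zeta_{t-1}\bigr)\le1+6\|\chi'\|_\infty<K/5.$$
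This forces $s_t>-1$, and hence $\beta'(s_t)\ge1/5$. We conclude that
$$s_t<2\quad\Longrightarrow\quad s_{t+1}<1\ \text{ and }\ \zeta_{t-1}<1. \tag{14}$$

Let $j$ be the first index with $s_j<2$, which exists because $s_T=0$. Then $\rho_t=1$ for $t<j$. By (14), we have $j\ge2$, $b_{j-1}<1/2$, and $\rho_t=0$ for $t>j$.

Define $v\in R^N$ with zero $s$-coordinates and with blocks
$$v_t=u_t-e\quad(t<j),\qquad v_j=u_j-b_je,\qquad v_t=u_t\quad(t>j).$$
Then $Dv=Dz$. Put $Z=(\sum_{t\ne j}\|v_t\|^2)^{1/2}$. We have $Z\ge|b_{j-1}-1|>1/2$, and $\|v\|\le Z+P/8$ by (12).

We now bound $\nabla F(z)^Tv$ from below. The term containing $\zeta_t$ contributes
$$-2K\beta(s_{t+1})\rho_t\chi'(2b_t)\,v_{t,k+1}.$$
This vanishes for $t\ge j$. For $t<j$ it is nonnegative, because $\chi'(2b_t)\ne0$ implies $v_{t,k+1}=b_t-1<0$.

The square roots contribute as follows.

- For $t\ne j-1,j$, we have $u_t-\bar u_t=v_t$, and the contribution is $\|v_t\|^2/\sqrt{1+\|v_t\|^2}$.
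- For $t=j$, the contribution is at least $-\|v_j\|\ge-P/8$.
- For $t=j-1$, we have $u_t-\bar u_t=v_t-(1-\rho_j)e'$, so $1+\|u_t-\bar u_t\|^2\le16(1+\|v_t\|^2)$. Since $v_t^Te'=u_t^Te'$, (12) shows that the contribution is at least $\|v_t\|^2/(4\sqrt{1+\|v_t\|^2})-P/4$.

Adding these estimates and using (13), we obtain
$$\frac{Z^2}{4\sqrt{1+Z^2}}+\frac P8-\frac1{40}\le(\nabla F(z)+D^Ty)^Tv\le\frac1{40}\Bigl(Z+\frac P8\Bigr).$$
Hence $Z^2/(1+Z)^2\le1/10$. But $Z>1/2$ gives $Z^2/(1+Z)^2>1/9$, a contradiction. ∎

It remains to scale this construction and hide its coordinates.

**Theorem 2** *Let $0<M_1\le M_2$. There are a constant $r_0=r_0(M_1,M_2)$ and absolute constants $c_0,\varepsilon_0>0$ with the following property. For every $r\ge r_0$, every $\varepsilon\le\varepsilon_0$ and every deterministic method, there is a problem on which the method does not return an $\varepsilon$-solution within $c_0\varepsilon^{-8/3}$ queries.*

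*This problem has $O(\varepsilon^{-8/3})$ variables, $O(\varepsilon^{-16/3})$ linear inequalities and no equalities. With $x^1=0$, it satisfies (A1), (A2) and (A4) for $L=G=\Delta=\sigma_0=1$, and $X$ is compact.*

Proof. Put
$$\kappa=40\varepsilon,\qquad k=\lfloor(68\kappa)^{-2/3}\rfloor,\qquad T=\lfloor(8KL_0\kappa^2)^{-1}\rfloor,$$
where $\varepsilon$ is small enough that $k\ge1$ and $T\ge2$.

Let $U$ be a $3N\times N$ matrix with orthonormal columns $U_i$. Let $V$ be an $N(N+1)\times N$ matrix whose column $V_i$ is supported on the $i$th group of $N+1$ rows and has $\|V_i\|_\infty=1$. Then $V$ preserves the maximum norm. Both matrices will be chosen below. For $x\in R^{3N}$ put
$$z=\frac{U^Tx}{L_0\kappa},\qquad\varphi(x)=L_0\kappa^2F(z)+\tfrac12\|x-UU^Tx\|^2,\qquad W=\kappa VDU^T.$$
The problem, in the variables $(x,x_0)\in R^{3N+1}$, is
$$\text{minimize }\ \varphi(x)+x_0/2\quad\text{subject to}\quad\pm(Wx)_i-x_0/2\le0\ \text{ for all }i. \tag{15}$$

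We first verify the assumptions. We have $\|\nabla^2\varphi\|\le1$ and $\varphi(0)-\inf\varphi\le1$, and the rows of $W$ have norm at most $1/2$. Thus (A1) holds. Since $x_0/2+p\ge0$, we have $\theta_r\ge\varphi+(r-1)p$. For $r\ge2$ this gives (A2). It also gives $\varphi\le\varphi(0)$, $p\le1$ and $|x_0|\le2$ on $X$, so $X$ is compact.

On $X$ we have $\|\nabla\varphi\|^2\le2(\varphi-\inf\varphi)\le2$, so the objective gradient has norm at most $3/2$. Increasing $x_0$ by 4 is a feasible step for the QP in (A4). Its solution therefore satisfies
$$\tfrac12M_1\|d\|^2-\tfrac32\|d\|\le2+8M_2.$$
Stationarity in $x_0$ gives $\|\lambda\|_1\le1+2M_2\|d\|$. Hence (A4) holds for $r\ge r_0(M_1,M_2)$.

Next we show that an $\varepsilon$-solution of (15) has $s_T\ne0$. Let $\lambda=(\lambda^+,\lambda^-)$ be its multiplier and put $\hat y=\lambda^+-\lambda^-$. Stationarity in $x_0$ gives $\frac12\le\|\lambda\|_1\le\frac32$. The other two conditions in (1) give
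$$\hat y^TWx\ge\|\lambda\|_1\,x_0/2-\varepsilon^2\ge\tfrac12\|Wx\|_\infty-\tfrac52\varepsilon^2.$$
Since $Wx=L_0\kappa^2VDz$, the vector $y=V^T\hat y$ satisfies the second inequality in (13). It also satisfies the first, because
$$U^T(\nabla\varphi(x)+W^T\hat y)=\kappa(\nabla F(z)+D^Ty).$$
Lemma 5 now gives $s_T\ne0$.

Finally we choose $U$ and $V$. The answer to the $i$th query is determined by $\varphi(x)$, $\nabla\varphi(x)$, $Wx$, $Wv$ and $W^T\hat y$, for vectors $x,v,\hat y$ specified by that query. After seeing it, choose $U_i$ orthogonal to the earlier columns and to all vectors $x,v$ of the first $i$ queries. Choose $V_i$ orthogonal to all vectors $\hat y$ of those queries. The dimensions allow both choices for $i\le N$. If the method has stopped, treat its output as the point of every remaining query.

For the completed matrices, the vectors $U^Tx$, $U^Tv$ and $V^T\hat y$ of query $i$ are supported on the first $i-1$ coordinates. By Lemma 4 and the bidiagonal form of $D$, the answer depends only on the first $i$ columns of $U$ and $V$. It can therefore be given before the later columns are chosen, and all answers agree with the final problem.

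If the method stops within $(T-1)(k+3)$ queries, its output has $s_T=0$ and is not an $\varepsilon$-solution. For small $\varepsilon$, this number is at least $c_0\varepsilon^{-8/3}$. ∎

## 5 Randomized Complexity

The preceding proof needs to know the queries before fixing the Jacobian. We now show that random queries give information which remains useful for many subproblems. Preconditioning a constrained quadratic problem by a random sketch is the idea of Pilanci and Wainwright [11]. Here the sketch has an additive error in the 1 norm, which the entropy term absorbs.

The dual of the smoothed subproblem is to minimize
$$\Psi(\pi)=\tfrac12\|a+A^T\pi\|^2-b^T\pi+\eta\sum_i\pi_i\log\pi_i$$
over probability vectors. We solve it by an estimate sequence method in the style of Nesterov [9].

**Lemma 6** *Let $K\ge1$ and $\xi\ge\eta$. Suppose that a known matrix $S$ satisfies, for all $u\in R^q$,*
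$$\|A^Tu\|^2\le K(\|Su\|^2+\xi\|u\|_1^2),\qquad\|Su\|^2\le K(\|A^Tu\|^2+\xi\|u\|_1^2). \tag{16}$$
*Then (4) can be achieved with $O(K\ell\sqrt{\xi/\eta})$ queries.*

Proof. Put $\beta=\eta/(2K\xi)$, $\kappa=2K^2\xi/\eta$ and $\vartheta=1/(2\sqrt\kappa)$. For probability vectors $\pi$ and $y>0$, define
$$D(\pi,y)=\tfrac\beta2\|S(\pi-y)\|^2+\tfrac\eta2KL(\pi,y),$$
$$\Psi_y(\pi)=\Psi(y)+\nabla\Psi(y)^T(\pi-y)+D(\pi,y).$$
Two queries determine $\Psi_y$. With $u=\pi-y$, we have
$$\Psi(\pi)-\Psi(y)-\nabla\Psi(y)^Tu=\tfrac12\|A^Tu\|^2+\eta KL(\pi,y).$$
Therefore (16) and $KL(\pi,y)\ge\frac12\|u\|_1^2$ imply
$$0\le\Psi(\pi)-\Psi_y(\pi)\le\tfrac12\|A^Tu\|^2+\tfrac\eta2KL(\pi,y),\qquad\tfrac12\|A^Tu\|^2\le\kappa D(\pi,y). \tag{17}$$

Start with $\pi_0=v_0=\pi(-a)$ and $E_0=\Psi(\pi_0)+D(\cdot,\pi_0)$. Iterate
$$\begin{aligned}
y_t&=(1-\vartheta)\pi_t+\vartheta v_t,&E_{t+1}&=(1-\vartheta)E_t+\vartheta\Psi_{y_t},\\
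v_{t+1}&=\arg\min E_{t+1},&\pi_{t+1}&=(1-\vartheta)\pi_t+\vartheta v_{t+1},
\end{aligned}$$
where the minimum is over probability vectors. Each $E_t$ differs from $\frac\beta2\|S\pi\|^2+\frac\eta2\sum\pi_i\log\pi_i$ by an affine function. Hence $v_t>0$ and $E_t=E_t(v_t)+D(\cdot,v_t)$.

We claim that $\Psi(\pi_t)\le E_t(v_t)$. This holds for $t=0$. If it holds for $t$, then $\Psi\ge\Psi_{y_t}$ and the convexity of $\Psi_{y_t}$ give
$$E_{t+1}(v_{t+1})\ge\Psi_{y_t}(\pi_{t+1})+(1-\vartheta)D(v_{t+1},v_t).$$
We have $\pi_{t+1}-y_t=\vartheta(v_{t+1}-v_t)$, and joint convexity gives $KL(\pi_{t+1},y_t)\le\vartheta KL(v_{t+1},v_t)$. Thus (17) yields
$$\Psi(\pi_{t+1})\le\Psi_{y_t}(\pi_{t+1})+(\kappa\vartheta^2+\vartheta)D(v_{t+1},v_t).$$
Since $\kappa\ge2$, we have $\kappa\vartheta^2+2\vartheta\le1$, and the claim follows.

Let $w^*$ minimize $\Phi_\eta$ and let $\pi^*=\pi(w^*)$. Then $w^*=-a-A^T\pi^*$, and all entries of $\nabla\Psi(\pi^*)$ are equal. For $w_t=-a-A^T\pi_t$, we obtain
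$$\tfrac12\|w_t-w^*\|^2\le\Psi(\pi_t)-\Psi(\pi^*)\le E_t(\pi^*)-\Psi(\pi^*)\le(1-\vartheta)^t\bigl(E_0(\pi^*)-\Psi(\pi^*)\bigr).$$
By the choice of $\pi_0$, all entries of $\nabla\Psi(\pi_0)-AA^T\pi_0$ are equal. So $\Psi\ge\Psi_{\pi_0}$ gives
$$E_0(\pi^*)-\Psi(\pi^*)\le\nabla\Psi(\pi_0)^T(\pi_0-\pi^*)=(A^T\pi_0)^TA^T(\pi_0-\pi^*)\le2R^2.$$
By (5), $\|\nabla\Phi_\eta(w_t)\|^2\le4R^2(1+R^2/\eta)^2(1-\vartheta)^t$. This is at most $\eta$ after $O(\ell/\vartheta)$ steps. ∎

To construct $S$, we use the matrix deviation inequality [14, Theorem 9.1.1]. Let $\Gamma$ be an $s\times n$ matrix and $\gamma$ an $n$-vector, both with independent standard normal entries. There is an absolute constant $C_0$ such that, for every bounded $Y\subset R^n$,
$$\mathbf E\sup_{y\in Y}\bigl|\,\|\Gamma y\|-\sqrt s\,\|y\|\,\bigr|\le C_0\,\mathbf E\sup_{y\in Y}|\gamma^Ty|. \tag{18}$$

A *sketch at $\bar x\in X$* is the matrix
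$$S=s^{-1/2}\,\Gamma\,\nabla c(\bar x)^T,\qquad s=\lceil8C_0^2G^2\ell/\xi\rceil,$$
formed with a fresh $\Gamma$. It costs $s$ queries. Put $H=0$ if all constraints are linear, and $H=L$ otherwise.

**Lemma 7** *Let $K=8\max\{1,r^2/M_1,M_2/r^2\}$. With probability at least $1/2$, a sketch at $\bar x$ satisfies (16) simultaneously for all $B$ with eigenvalues in $[M_1,M_2]$ and all $x$ with $H\|x-\bar x\|\le\sqrt\xi$.*

Proof. Apply (18) to $Y=\{\nabla c(\bar x)^Tu\mid\|u\|_1\le1\}$. The supremum on the right is the largest absolute value of $q$ centered normal variables with variance at most $G^2$. Its expectation is at most $G\sqrt{2\log(2q)}\le G\sqrt{2\ell}$. By Markov's inequality, with probability at least $1/2$,
$$\bigl|\,\|Su\|-\|\nabla c(\bar x)^Tu\|\,\bigr|\le\sqrt\xi\,\|u\|_1\quad\text{for all }u.$$
Also $\|(\nabla c(x)-\nabla c(\bar x))^Tu\|\le H\|x-\bar x\|\,\|u\|_1$. Hence the same estimate holds at $x$ with $2\sqrt\xi$ in place of $\sqrt\xi$. Finally,
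$$\frac{r^2}{M_2}\|\nabla c(x)^Tu\|^2\le\|A^Tu\|^2\le\frac{r^2}{M_1}\|\nabla c(x)^Tu\|^2,$$
and (16) follows. ∎

(Randomized Step 1)

Step 1.1 Draw a sketch at $x^k$ if none is stored, or if the stored one was drawn at a point $\bar x$ with $H\|x^k-\bar x\|>\sqrt\xi$.

Step 1.2 Run the iteration of Lemma 6 for the number of steps prescribed in its proof, and test (4).

Step 1.3 If the test fails, draw a new sketch at $x^k$ and repeat Step 1.2. Otherwise form the triple as in Step 1.

**Theorem 3** *Under (A1)–(A5), the STQP method with the randomized Step 1 and $\xi=\varepsilon$ returns an $\varepsilon$-solution with probability one, after an expected number of*
$$O(\varepsilon^{-5/2}\ell^{3/2})$$
*queries. If all constraints are linear, the choice $\xi=\varepsilon^2$ gives the same conclusion with*
$$O(\varepsilon^{-2}\ell^{3/2})$$
*queries.*

Proof. Every accepted $w$ satisfies (4), so Lemma 2 applies regardless of the random choices. In particular, $\xi\ge\eta$.

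Call a sketch good if it has the property in Lemma 7. A good sketch never fails the test, so it is replaced only in Step 1.1. By (6), the number of good sketches is at most a deterministic number
$$\Theta=O\bigl(1+H/(\varepsilon\sqrt\xi)\bigr).$$
Conditionally on the past, each new sketch is good with probability at least $1/2$. Hence the expected number of sketches is at most $2\Theta$.

Step 1.2 succeeds once per outer iteration, and each failure is followed by a new sketch. By Lemma 6, one execution costs $O(\ell^{3/2}\sqrt\xi/\varepsilon)$ queries. The expected total is therefore
$$O\!\left((\varepsilon^{-2}+\Theta)\,\frac{\ell^{3/2}\sqrt\xi}{\varepsilon}+\frac{\Theta\,\ell}{\xi}\right).$$
For $\xi=\varepsilon$ we have $\Theta=O(\varepsilon^{-3/2})$, which gives the first bound. For $H=0$ and $\xi=\varepsilon^2$ we have $\Theta=O(1)$, which gives the second. Since the expectation is finite, the method stops with probability one. ∎

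For the problems of Theorem 2 we have $\ell=O(\log(1/\varepsilon))$. Also, the order $\varepsilon^{-2}$ is necessary for randomized methods even without constraints [1]. Thus, for linearly constrained problems of polynomial size satisfying our assumptions with the constants of Theorem 2, the optimal exponent is $8/3$ for deterministic methods and $2$ for randomized ones. The STQP method attains both up to logarithms. For nonlinear constraints the deterministic exponent remains $8/3$. The randomized exponent lies between $2$ and $5/2$, and we have not determined it.
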